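# Universality of inhibition-driven transitions between spatial attractors in low-noise place-cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the place-cell network of Monasson and Rosay when all neurons receive the same time-dependent inhibition. The couplings are symmetric and store no transitions, and the signal cannot tell one map from another. We prove that it can nevertheless transform the strengths with which any fixed number $k$ of maps are represented according to an arbitrary measurable rule, while preserving the position coded in each map. This holds to any accuracy, outside a set of initial strengths of arbitrarily small measure. Moreover, a rhythm whose period is independent of the number $N$ of neurons can make a bump of activity visit the $k$ maps in any prescribed periodic order, for exponentially many cycles. The results require dimension one or two, connections of range at most $1/24$ of the environment, low enough noise, a small enough extensive load, and an initial cosine modulation of the activity in each of the $k$ maps. The signals are specially designed, and their duration is not estimated.

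---

In 2011 K. Jezek and collaborators found that the hippocampus of a rat can flicker between the maps of two environments, replacing one by the other from one Theta cycle to the next [1]. Attractor networks with Hebbian couplings explain how many maps can be stored in one population of place cells [2–4]. They have more difficulty with the speed of flickering. Monasson and Rosay identified two pathways for spontaneous transitions, but both cross a free-energy barrier proportional to the number $N$ of neurons, so the predicted waiting time is exponential in $N$ [5]. They left open what a rhythm would change. Here we show that, at low noise, a spatially uniform modulation of the inhibition can produce transitions in a time independent of $N$, and that the rule they follow can be chosen freely.

Known models of fast transitions generally supply something that distinguishes the next memory from the present one. This may be asymmetric couplings [6], short-term plasticity [7], or inputs addressed to particular memories or locations [8,9]. Oscillations have been studied numerically as a pacemaker for flickering [10,11]. The work closest to ours is that of Recanatesi *et al.* [12], where oscillating inhibition drives a Hopfield network through intersections of patterns, and noise and similarity select the next item. In our setting the maps are statistically identical, synapses and thresholds do not adapt, and noise plays no part in the selection.

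The model is the following. Let $D\in\{1,2\}$, and place a regular grid of $N$ points on the torus $\mathbb T=[-\frac12,\frac12)^D$. In each of $L$ maps, an independent uniform permutation assigns a grid point $x_i^\ell$ to neuron $i$. Let $B=[-r_c,r_c]^D$, of volume $w$, and set

$$J_{ij}=\frac1N\sum_{\ell=1}^L \mathbf 1_B(x_i^\ell-x_j^\ell),\qquad i\ne j. \tag{1}$$

We assume throughout that $0<r_c\le 1/24$. For $D=1$ this includes the value $w=0.05$ of [5]. The input to neuron $i$ in the configuration $\sigma\in\{0,1\}^N$ is

$$h_i(\sigma)=\sum_{j\ne i}\Big(\frac{J_{ij}-\bar J}{w}-\frac\kappa N\Big)\sigma_j , \tag{2}$$

where $\bar J$ is the mean off-diagonal coupling and $\kappa\ge0$ is any fixed strength of feedback inhibition. Each neuron is updated at rate one. It is set to 1 with probability $g((h_i-\eta(t))/T)$, where $g(s)=1/(1+e^{-s})$, and to 0 otherwise. The scalar *signal* $\eta(t)$ is fixed in advance. For constant $\eta$ this is Glauber dynamics for the Hamiltonian of [5], with $T$ in units of $w$ and a quadratic penalty replacing the fixed-activity constraint.

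Our aim is to find out what a signal can do to $k\ge2$ of the maps. Put

$$\varphi(x)=\sum_{\mu=1}^D\cos 2\pi x_\mu,\qquad \mathcal R=\Big(0,\frac1{8kD}\Big)^k,\qquad \Delta=\{r\in\mathcal R: r_1>\dots>r_k\}.$$

The network is *prepared* with strengths $r\in\mathcal R$ and positions $y\in\mathbb T^k$ if, given the maps, the neurons are initially independent and

$$\mathbb P(\sigma_i=1)=\frac12+\sum_{\ell\le k}r_\ell\,\varphi(x_i^\ell-y_\ell). \tag{3}$$

The population vectors $\xi_{\ell\mu}(\sigma)=\frac2N\sum_j\sigma_j e^{2\pi \mathrm i x^\ell_{j\mu}}$ are then close to $r_\ell e^{2\pi \mathrm i y_{\ell\mu}}$.

Two constraints follow from symmetry as $N\to\infty$. The signal cannot move the positions. Its effect also commutes with relabelings of the maps, so it is determined, for distinct strengths, by what happens on $\Delta$. Our first result says that, up to approximation in measure, there are no other constraints. All probabilities refer jointly to the maps, the preparation and the updates.

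**Theorem 1.** *Let $F:\Delta\to\mathcal R$ be measurable and $\delta>0$. There are a set $\Delta'\subset\Delta$ with $|\Delta'|\ge(1-\delta)|\Delta|$ and numbers $P,T_0>0$ such that, for each $T\in(0,T_0)$, there are a smooth signal on $[0,P]$ and $\alpha_0,c>0$ with the following property. If $N$ is large, $k\le L\le\alpha_0N$, and the network is prepared with $r\in\Delta'$ and any $y$, then with probability at least $1-e^{-cN}$,*

$$\big|\xi_{\ell\mu}(\sigma(P))-F_\ell(r)\,e^{2\pi \mathrm i y_{\ell\mu}}\big|\le\delta\qquad(\ell\le k,\ \mu\le D).$$

The second result turns this into lasting transitions between fully formed bumps. Fix a bump shape $\mathcal D=\{\varphi>\zeta\}$ with $|\zeta|<D$. For $D=1$ it is an arc of any length $f\in(0,1)$. For $D=2$ we require $\mathcal D\subset\frac12B$.

**Theorem 2.** *Let $Q$ be a finite set, $\mathcal F$ a nonempty set of functions $Q\to Q$, $o:Q\to\{1,\dots,k\}$ a function, $q_0:\Delta\to Q$ measurable, and $\delta>0$. There are $\Delta'\subset\Delta$ with $|\Delta'|\ge(1-\delta)|\Delta|$, numbers $P,T_0>0$ and $t_*\in(0,P-1)$ such that, for each $T\in(0,T_0)$, there are $\alpha_0,c>0$ and smooth signals $(\eta_F)_{F\in\mathcal F}$ on $[0,P]$, vanishing near both ends, with the following property.*

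*Let $N$ be large and $k\le L\le\alpha_0N$. Prepare the network with $r\in\Delta'$ and any $y$, and apply any fixed sequence $\eta_{F_1},\eta_{F_2},\dots$ Put $q_0=q_0(r)$ and $q_n=F_n(q_{n-1})$. With probability at least $1-e^{-cN}$ there are positions $y(n)$, with $y(0)=y$ and $|y(n)-y(n-1)|\le\delta$, such that for all $1\le n\le e^{cN}$ and $t\in(n-1)P+[t_*,t_*+1]$,*

$$\sigma_i(t)=\mathbf 1_{\mathcal D}\big(x_i^\ell-y_\ell(n)\big),\qquad \ell=o(q_n),$$

*for all but $\delta N$ neurons.*

When $\mathcal F$ has one element the signal is a periodic rhythm. Taking $Q=\{1,2\}$ and the transposition gives flickering between two maps on every cycle. A longer cyclic $Q$ gives any periodic itinerary. With several signals, the same couplings run any finite automaton. The signals depend neither on $N$ nor on the permutations.

To see why this is unexpected, consider the limit $N\to\infty$. A state is then an additive function $X=a+\sum_\ell\rho^\ell(x^\ell)$ on $\mathbb T^L$, where $a$ is the mean activity and the profiles $\rho^\ell$ have mean zero. It obeys

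$$\dot X=-X+\Pi\,G_t(\mathbf KX),\qquad \mathbf KX=\sum_\ell (K\rho^\ell)(x^\ell)-\kappa a . \tag{4}$$

Here $Ku=w^{-1}\mathbf 1_B*u$, the operator $\Pi$ is the orthogonal projection on additive functions, and $G_t(s)=g((s-\eta(t))/T)$ is the gain function.

Suppose that $D=1$ and the kernel were a pure cosine. Then (4) would close on $(a,r)$ as a Lipschitz equation commuting with permutations. By uniqueness, the hyperplanes $r_\ell=r_m$ could never be crossed, so no signal could change the ranking of the maps. The same argument applies to the overlaps with finitely many identically distributed binary patterns in a Hopfield network. The theorems rely on the shape of the profiles, which those models reduce to one number.

The proof, given in full in the Supplemental Material, has four ingredients.

First, a rapidly varying threshold at low noise can imitate any increasing gain function. This is the classical device of dither [13].

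Second, an exponential gain makes the maps evolve independently, because $e^{\theta\mathbf KX}$ factorizes. We use this to let a weak map overtake a strong one. The strong map collapses into a narrow peak, which stops the growth of its distant background, while the background of the weak map keeps growing. We then saturate the central region of both maps and amplify only their backgrounds.

Third, a linear gain with a small sinusoidal ripple makes the strengths climb a product of Bessel functions. A theorem of Siegel [14] implies that these flows, together with overtaking, can send finitely many states to arbitrary targets simultaneously. A fine ripple also rounds most states to a finite set and corrects errors. The general strategy of compressing first and then steering finitely many points comes from ensemble control [15,16].

Fourth, the same ripple damps all the other maps. Concentration inequalities then control their crosstalk at extensive load.

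Some features of these transitions resemble the recordings of [1]. They are locked to the rhythm, and phases with a bump in a single map are separated by phases in which several maps are represented. Each map also keeps its own position, in contrast with the thermal transitions of [5], which occur near places selected by the disorder. We do not claim that the Theta rhythm has the required waveform. Our signals are finely structured, and the proof gives no usable values of $P$, $T_0$ or $\alpha_0$. What it establishes is that fast, ordered transitions are not by themselves evidence for adaptation, stored sequences or map-specific inputs.

Several questions remain. One is whether simple waveforms suffice at the noise levels simulated in [5]. Another is how the shortest period grows with $k$. It would also be useful to characterize the kernels and metric spaces for which overtaking is possible.

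---

## Supplemental Material

Constants $c,C>0$ may change from line to line. Unmarked norms and inner products are those of $L^2$. For functions on $\mathbb T^L$, $\mathbb E$ denotes the integral.

### A. Elementary moves

The eigenvalues of $K$ are $\lambda_p=\prod_\mu\operatorname{sinc}(2\pi p_\mu r_c)$, $p\in\mathbb Z^D$, where $\operatorname{sinc}s=\sin s/s$. They tend to zero. On mean-zero functions the largest is $\lambda=\operatorname{sinc}(2\pi r_c)>0.98$. It is isolated and is attained exactly on the first harmonics $p=\pm e_\mu$. Also $\|Ku\|_\infty\le\|u\|_1/w$.

Let $\mathcal H_L\subset L^2(\mathbb T^L)$ be the space of additive functions. Until Section E we allow more general gains in (4). A *schedule* is a family $(G_t)$, on a bounded time interval, of smooth distribution functions of laws supported in a fixed compact set, piecewise continuous in $t$ for the $C^2$ norm. We often prescribe $G_t$, with values in $(0,1)$, only on an interval containing the inputs that occur, and extend it.

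Equation (4) is Lipschitz in $\mathcal H_L$, uniformly in $L$. It commutes with relabelings and with separate translations of the maps.

Write $X=X'+W$, where $W$ collects the profiles of some set of maps. Then $X'$ obeys the equation without those maps, up to an error $O(\|W\|)$, and

$$\dot W=(\gamma_tK-1)W+O(\|W\|^2),\qquad \gamma_t=\mathbb E\,G_t'(\mathbf KX')\ge0, \tag{S1}$$

uniformly in $L$. This follows from Taylor's formula. Indeed $\mathbf KW$ is independent of $\mathbf KX'$, and is a sum of independent centered terms bounded by $\|\rho^\ell\|/w$, so that $\mathbb E(\mathbf KW)^4\le C\|W\|^4$.

Let $\mathcal C$ be the cone of bounded functions on $\mathbb T$ that are invariant under reflections and permutations of the coordinates and nonincreasing in each $|x_\mu|$. It is preserved by $K$ and by composition with nondecreasing functions. For $u\in\mathcal C$, the projection on first harmonics is $A(u)\varphi$, where

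$$A(u)=\langle u,\varphi\rangle/\|\varphi\|^2\ge0 .$$

By Picard iteration, profiles starting in $\mathcal C$ satisfy $\rho^\ell(t)-e^{-t}\rho^\ell(0)\in\mathcal C$. In particular positivity of $A(\rho^\ell)$ is preserved.

Until Section E we take $L=k$. Put $X(r,y)=\frac12+\sum_\ell r_\ell\varphi(x^\ell-y_\ell)$ and $X(r)=X(r,0)$. For an input $s$, write $z=(s+\kappa/2)/\lambda$. In the state $X(r,y)$ we have $z=X-\frac12\in[-\frac18,\frac18]$.

For two finite lists of states, write $(X^i)\rightsquigarrow(Y^i)$ if, for each $\varepsilon>0$, a single schedule brings every $X^i$ within $\varepsilon$ of $Y^i$. This relation is transitive, by continuity of the flows.

**Lemma 1.** *(i) Suppose the profiles of $X^i$ lie in $\mathcal C$, and let $r^i$ be the vector of their values of $A$. If $b>0$ and $br^i\in\mathcal R$ for all $i$, then $(X^i)\rightsquigarrow(X(br^i))$.*

*(ii) Let $H(z)=\pm\cos\omega z$. Apply the gain $\frac12+z+\varepsilon H'(z)$, prescribed on $|z|\le\frac14$, for a time $\tau/\varepsilon$. As $\varepsilon\to0$, the final component of $X-\frac12$ orthogonal to the first harmonics tends to zero. The coefficients $\xi_{\ell\mu}=2\int\rho^\ell e^{2\pi \mathrm i x_\mu}$ converge, in the time $\varepsilon t$, to the solution of*

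$$\xi'=2\nabla V(\xi),\qquad V(\xi)=\pm\prod_{\ell,\mu}J_0(\omega|\xi_{\ell\mu}|), \tag{S2}$$

*where $J_0$ is the Bessel function. The convergence is uniform over initial states in a small neighborhood of the states $X(r,y)$, provided the limiting solution satisfies $\sum|\xi_{\ell\mu}|\le\frac16$.*

*Proof.* (i) The gain $\frac12$, applied for a time $t$, multiplies $X-\frac12$ by $e^{-t}$. Then apply $\frac12+2z$, prescribed on $|z|\le\frac15$, for a time $t+\log b$. First harmonics grow at rate 1, and all other components at rates bounded by a smaller constant. Let $t\to\infty$.

(ii) For $\varepsilon=0$ the equation for $X-\frac12$ is linear and diagonal. It fixes the first harmonics and contracts their complement exponentially. For small $\varepsilon$, the complement is therefore bounded by $e^{-ct}$ times its initial norm, plus $C\varepsilon$. This keeps $|z|\le\frac14$, and the complement contributes $O(\varepsilon)$ to the integral equation for $\xi$. When the complement vanishes, $\dot\xi=2\varepsilon\nabla_\xi\mathbb EH(z)$ and $\mathbb EH(z)=V$. Gronwall's inequality concludes. ∎

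The gain $\frac12+z$ fixes each $X(r,y)$ and does not increase small distances to it. We can use it to lengthen any schedule that ends near such states.

### B. A weak map can overtake a strong one

For a bounded function $u$ on $\mathbb T$, let $p_\theta[u]=e^{\theta u}/\int e^{\theta u}$. We also write $p(E)=\int_Ep$. Consider the single-map equation

$$\dot u=\operatorname{sgn}(\theta)\,Kp_\theta[u], \tag{S3}$$

with a piecewise continuous control $\theta(t)\neq0$. Its speed is at most $1/w$ in the supremum norm. If $u(0)\in\mathcal C$, then $u(t)-u(0)\in\mathcal C$.

We shall also replace $e^{\theta u}$ by $m_te^{\theta u}$, for weights $0\le m_t\le1$ whose integrals are bounded below. Since $K$ maps $L^1$ to $L^\infty$, Gronwall's inequality gives the following continuity property. On a fixed time interval, the increments $u(t)-u(0)$ converge uniformly whenever the initial data and the weights converge boundedly almost everywhere.

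**Lemma 2.** *There are $r_0\in(0,1)$ and a control whose solution map $\Phi$ satisfies $A(\Phi(r_0\varphi))>A(\Phi(\varphi))$.*

*Proof.* Let $\Omega=\mathbb T\setminus2B$. Let $\Pi_\Omega$ be the orthogonal projection on mean-zero functions supported in $\Omega$, and put $K_\Omega=\Pi_\Omega K\Pi_\Omega$ and $\psi=\Pi_\Omega\varphi$. Since $\|\varphi\|^2=D/2$, $|\varphi|\le D$ and $|2B|\le6^{-D}$,

$$\frac{\|\psi\|^2}{\|\varphi\|^2}\ge1-\frac{2D\,|2B|}{1-|2B|}\ge\frac35 .$$

The projection of $\psi$ on $\varphi$ has squared norm $\|\psi\|^4/\|\varphi\|^2$, and $K\ge-1$. Hence $\langle\psi,K\psi\rangle\ge(\frac35\lambda-\frac25)\|\psi\|^2>0$.

The compact self-adjoint operator $K_\Omega$ therefore has a largest eigenvalue $\nu>0$ on whose eigenspace $\psi$ has a nonzero projection $\psi_*$. This function has mean zero, is supported in $\Omega$, and satisfies $\langle\psi_*,\varphi\rangle=\|\psi_*\|^2$.

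Let $u$ and $v$ be the solutions starting from $\varphi$ and $r_0\varphi$.

*Step 1: we reach $\langle\psi_*,v-u\rangle>0$.* Apply a large $\theta_0>0$ until a time $s$, and a small $\theta_1>0$ afterwards.

We first show that, given $\theta_1$, one can choose $s$ and then $\theta_0$ so that $0\le u-\varphi\le1$ on $\Omega$ at all times. Write $p=p_\theta[u]$. Since $u-\varphi\in\mathcal C$, we have $u(x)\le u(x/2)-c$ for $x\notin B$. A change of variables gives

$$p(B^c)\le2^De^{-c\theta_0}\qquad(t\le s). \tag{S4}$$

Let $B_0=b_0B$, where $(1-b_0)^D=8/9$, and suppose that $p(B)\ge0.9$. The density $p$ decreases along rays, so for $x'\in B_0$,

$$p(x'+B)\ge p((1-b_0)B)\ge0.8 .$$

For $x\notin B$, the set $(x+B)\cap B$ lies on one side of a coordinate hyperplane. Hence $p(x+B)\le\frac12p(B)+p(B^c)\le0.55$. As long as $p(B)\ge0.9$, it follows that

$$\inf_{B_0}u-\sup_{B^c}u\ge\frac t{4w}-2D,$$

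and therefore

$$p(B^c)\le|B_0|^{-1}e^{-\theta_1(t/(4w)-2D)}\qquad(t\ge s). \tag{S5}$$

For $s$ large and then $\theta_0$ large, (S4) and (S5) keep $p(B)>0.9$ forever and give $\int_0^\infty p(B^c)\,dt\le w$. On $\Omega$ we have $0\le\dot u\le p(B^c)/w$. This proves the claim, so at all times

$$|\langle\psi_*,u\rangle|\le(D+1)\|\psi_*\| .$$

Now let $\tilde v=\theta_1(v-\int v)$. As $r_0\to0$, linearization gives $\tilde v=\varepsilon\varphi+O(\varepsilon^2)$ at time $s$, where $\varepsilon=\theta_1r_0e^{\lambda\theta_0s}$. In the time $\tau=\theta_1(t-s)$,

$$\tilde v'=K\tilde v+O(\|\tilde v\|_\infty^2).$$

On bounded mean-zero functions, $e^{\tau K}=1+\int_0^\tau Ke^{\tau'K}d\tau'$ has norm at most $Ce^{\lambda\tau}$ for the supremum norm. Stop when $\varepsilon e^{\lambda\tau}$ equals a small number $\beta$. Duhamel's formula and a continuity argument give

$$\|\tilde v-\beta\varphi\|_\infty\le C\beta^2+o(1)\qquad(r_0\to0),$$

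where $C$ depends only on $K$. For $\beta$ and $r_0$ small, this yields $\langle\psi_*,v\rangle\ge\beta\|\psi_*\|^2/(2\theta_1)$.

Choosing $\beta,\theta_1,s,\theta_0,r_0$ in that order completes the step. Call the resulting functions $u_0,v_0$, and put $d_0=v_0-u_0$.

*Step 2: we amplify the difference on $\Omega$.* Apply in turn:

- (a) $\theta=\theta_2$ for a time $s_2$;
- (b) $\theta=-\theta_3$ for a time $s_3$;
- (c) $\theta=-\theta_4/(1+t)$ for $0\le t\le e^{\tau/\theta_4}-1$, so that $\int|\theta|\,dt=\tau$.

We compute the final difference in the successive limits $\theta_2\to\infty$, $s_2\to\infty$, $\theta_3\to0$, $s_3\to\infty$, $\theta_4\to0$. The first four use the continuity property stated above.

As $\theta_2\to\infty$, the argument for (S4), applied to arbitrarily small cubes, shows that $p$ concentrates at the origin for both solutions. So (a) adds $s_2\mathbf 1_B/w$ to both.

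As $s_2\to\infty$, this common term acts in (b) and (c) as the weight $\mathbf 1_{B^c}$.

As $\theta_3\to0$, the density in (b) becomes uniform on $B^c$. So (b) adds a constant and $s_3K\mathbf 1_B/(1-w)$ to both solutions.

The function $K\mathbf 1_B$ is positive in the interior of $2B$ and zero on $\Omega$. As $s_3\to\infty$, the increments in (c) thus become those of the equation with weight $\mathbf 1_\Omega$, started from $u_0$ and $v_0$.

In this last equation, $|\theta(t)|\,\|u(t)\|_\infty\le\theta_4(\|u_0\|_\infty+1/w)$, and likewise for $v$. The weighted density of any convex combination of $u$ and $v$ is therefore $\mathbf 1_\Omega/|\Omega|+O(\theta_4)$. Differentiating along the segment from $u$ to $v$ shows that $d=v-u$ satisfies

$$\dot d=|\theta|\Big(|\Omega|^{-1}K\Pi_\Omega d+O(\theta_4\|d\|_\infty)\Big).$$

As $\theta_4\to0$, the final difference tends to $d_\tau=e^{\tau K\Pi_\Omega/|\Omega|}d_0$. Finally, as $\tau\to\infty$,

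$$\frac{d}{d\tau}\langle\varphi,d_\tau\rangle=\frac\lambda{|\Omega|}\big\langle\psi,e^{\tau K_\Omega/|\Omega|}\Pi_\Omega d_0\big\rangle=\frac\lambda{|\Omega|}e^{\tau\nu/|\Omega|}\big(\langle\psi_*,d_0\rangle+o(1)\big).$$

Thus $A(d_\tau)>0$ for some $\tau$. This strict inequality holds for some finite choice of all the parameters. ∎

We now return to the network. Given a schedule, let $\Psi(r)$ be the vector of final values $A(\rho^\ell)$ when (4) starts from $X(r)$. It is continuous and has positive coordinates.

**Lemma 3.** *For each $j\in\{2,\dots,k\}$ there is a schedule such that $\Psi(\Delta)$ contains infinitely many strictly decreasing vectors, and infinitely many vectors with*

$$\Psi_2>\dots>\Psi_j>\Psi_1>\Psi_{j+1}>\dots>\Psi_k. \tag{S6}$$

*Proof.* The function $f(r)=A(\Phi(r\varphi))$ is continuous, and $f(0)=0<f(1)<f(r_0)$. Choose values

$$f(r_0)>b_2>\dots>b_j>f(1)>b_{j+1}>\dots>b_k>0 .$$

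Let $r_1=1$, and for $\ell\ge2$ let $r_\ell$ be the first point where $f=b_\ell$. Then $r_1>\dots>r_k>0$.

Let $u^\ell$ be the mean-zero part of the solution of (S3) starting from $r_\ell\varphi$. Let $a(0)=\frac12$ and $\dot a=-a+\frac12+\operatorname{sgn}(\theta)\,\varepsilon e^{-t}$. Set

$$G_t(s)=\frac12+\operatorname{sgn}(\theta)\,\varepsilon e^{-t}\,\frac{\exp\big(\theta e^t(s+\kappa a(t))/\varepsilon\big)}{\prod_\ell\int e^{\theta u^\ell(t)}} .$$

This function is increasing. If $K\rho^\ell=\varepsilon e^{-t}u^\ell$ for every $\ell$, it takes values in $(0,1)$ on the range of inputs when $\varepsilon$ is small. Its conditional expectation given $x^\ell$ is then $\frac12+\operatorname{sgn}(\theta)\,\varepsilon e^{-t}p_\theta[u^\ell]$.

Hence $K\rho^\ell=\varepsilon e^{-t}u^\ell$ does hold for the solution starting from $X(\varepsilon r/\lambda)$. So (S6) holds at the point $\varepsilon r/\lambda\in\Delta$.

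Fix this schedule. By (S1), $\Psi(r')=Cr'+O(|r'|^2)$ near zero, with $C>0$. Thus $\Psi$ is strictly decreasing at some point of $\Delta$.

Each of the two orderings therefore holds on a nonempty, proper, open subset of the connected set $\Delta$. If $\Psi$ took finitely many values on such a subset, the subset would also be closed in $\Delta$, which is impossible. ∎

### C. Steering finitely many states at once

Call a finite list of vectors *regular* if each has distinct positive coordinates and no two are permutations of each other.

We use Siegel's theorem on Bessel functions [14]: *if $b_1^2,\dots,b_n^2$ are distinct and nonzero, the $2n$ functions $J_0(b_j\omega)$, $J_0'(b_j\omega)$ are algebraically independent over $\mathbb C(\omega)$.*

**Proposition 4.** *If $r^1,\dots,r^m\in\mathcal R$ form a regular list, then $(X(r^i))\rightsquigarrow(X(s^i))$ for all $s^1,\dots,s^m\in\mathcal R$.*

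*Proof.* By density we may assume that $(s^i)$ is regular.

Suppose first that each $s^i$ has the same ordering as $r^i$. Relabeling the maps separately for each $i$, we may assume that all these vectors lie in $\Delta$. The flow (S2) preserves the states $X(r)$ and acts on them by

$$r_\ell'=\pm2\omega\,J_0'(\omega r_\ell)\,J_0(\omega r_\ell)^{D-1}\prod_{j\ne\ell}J_0(\omega r_j)^D. \tag{S7}$$

Consider any $m$ distinct points of $\Delta$. Apart from the factor $\pm2\omega$, their $km$ velocities are distinct monomials in the functions $J_0(b\omega),J_0'(b\omega)$, where $b$ ranges over the coordinate values that occur. They are thus linearly independent functions of $\omega$.

The velocity vectors obtained by varying $\omega$ therefore span $\mathbb R^{km}$. Both signs are available, so the inverse function theorem shows that the orbits of these flows are open in the space of $m$ distinct points of $\Delta$. This space is connected, because $\Delta$ is convex and open and $k\ge2$. There is thus only one orbit, and Lemma 1(ii) proves the claim.

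It remains to change the ordering of one entry without changing the others. By the first part, we can move the entries to any distinct points of $\Delta$, up to their own relabelings. Lemma 3 lets us choose these points so that the selected entry acquires the ordering (S6), the others keep theirs, and the images under $\Psi$ form a regular list. Apply that schedule, and then Lemma 1(i) with small $b$.

This moves the strongest map of the selected entry to the $j$th rank. Such moves generate all permutations. ∎

### D. Rounding and bump formation

Take the plus sign in (S2), and write $V(r)=\prod_\ell J_0(\omega r_\ell)^D$. Let $\mathcal G$ be the finite set of $r\in\Delta$ such that $V(r)>0$ and $J_0'(\omega r_\ell)=0$ for all $\ell$.

**Lemma 5.** *For $r\in\mathcal G$, the torus $\{X(r,y):y\in\mathbb T^k\}$ is exponentially attracting for (S2), and the phases of the $\xi_{\ell\mu}$ are constant near it. For every $r\in\Delta$ outside a set of measure $O(1/\omega)$, the solution of (S7) stays in $\Delta$ and converges to a point $[r]\in\mathcal G$ with $\|[r]-r\|_\infty\le2\pi/\omega$.*

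*Proof.* The potential depends only on the moduli $|\xi_{\ell\mu}|$. At a point of $\mathcal G$, Bessel's equation shows that its Hessian in these moduli is $-\omega^2V$ times the identity. This proves the first statement.

The zeros of $J_0(\omega r_\ell)$ cut the space of strengths into boxes with sides shorter than $\pi/\omega$. Between consecutive zeros, $|J_0|$ has exactly one critical point. Discard the $r$ for which a coordinate is within $5\pi/\omega$ of another coordinate or of an endpoint of $(0,1/(8kD))$.

Inside a box, (S7) reads

$$r_\ell'=2V(r)\,\partial_{r_\ell}\log|J_0(\omega r_\ell)| .$$

If $V>0$, then $V$ increases and each coordinate converges to its critical point. This covers $D=2$.

If $D=1$ and $V<0$, change time by the factor $2|V|$. The coordinates then move independently, and each noncritical coordinate reaches a zero in finite time. That time is a piecewise strictly monotone function of its initial value. So for almost every $r$, the trajectory reaches a point where exactly one factor vanishes. There (S7) is transverse to the face, and the trajectory enters an adjacent box with $V>0$. ∎

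The basins of the points of $\mathcal G$ are open, and convergence is uniform on their compact subsets.

**Lemma 6.** *Given $m$ and $\delta'>0$, there are distinct $r^1,\dots,r^m\in\Delta$ and a schedule on some interval $[0,t_0+1]$ with two properties. Each solution starting from $X(r^i)$ is within $\delta'$ of $\mathbf 1_{\mathcal D}(x^1)$ throughout $[t_0,t_0+1]$. The list $(\Psi(r^i))$ is regular.*

*Proof.* There is a number $b$ such that $K\mathbf 1_{\mathcal D}\ge b$ on $\mathcal D$ and $K\mathbf 1_{\mathcal D}\le b$ elsewhere. For $D=1$ this follows from monotonicity. For $D=2$, the function attains its maximum everywhere on $\mathcal D\subset\frac12B$.

Fix $r_1=1/(16kD)$, and first let the other strengths be zero. Put

$$\bar X(t)=e^{-t}(\tfrac12+r_1\varphi)+(1-e^{-t})\mathbf 1_{\mathcal D},\qquad s(t)=e^{-t}(\tfrac12+\lambda r_1\zeta)+(1-e^{-t})b-(1+\kappa)\!\int\!\bar X(t).$$

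The function $\mathbf K\bar X-s(t)$ has the sign of $\varphi-\zeta$, and its modulus is at least $e^{-t}\lambda r_1|\varphi-\zeta|$.

Choose $t_0$ with $e^{-t_0}<\delta'/2$. Let $G_t$ be a smooth step of width $\varepsilon$ at $s(t)$, let $X$ be the solution starting from $\bar X(0)$, and put $e=\|X-\bar X\|_1$. On $[0,t_0+1]$ we have $G_t(\mathbf KX)=\mathbf 1_{\mathcal D}$ outside the set $\{|\varphi-\zeta|\le C(e+\varepsilon)\}$. This set has measure $O(e+\varepsilon)$, since $\zeta$ is a regular value of $\varphi$. Gronwall's inequality gives $e=O(\varepsilon)$. Both functions lie in $[0,1]$, so they are also close in $L^2$. Fix a small $\varepsilon$.

Now take $r^i=(r_1,\varepsilon'v^i)$, where the $v^i$ are distinct, positive and strictly decreasing. By (S1),

$$\Psi(r^i)=\big(C_1+O(\varepsilon'),\ C_2\varepsilon'v^i+O(\varepsilon'^2)\big),\qquad C_1,C_2>0 .$$

Both properties hold for small $\varepsilon'$. ∎

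### E. The finite network at extensive load

Let $\mathcal H_{L,n}\subset\mathcal H_L$ consist of the states whose profiles have only frequencies $\|p\|_\infty\le n$. Its dimension is at most $C_nL$. Let $\Pi_n$ be the orthogonal projection on it. For $Z\in\mathcal H_{L,n}$, put $Z_i=Z(x_i^1,\dots,x_i^L)$. For $v\in\mathbb R^N$, define $X_v\in\mathcal H_{L,n}$ by

$$\langle X_v,Z\rangle=\frac1N\sum_iv_iZ_i .$$

An event is *overwhelming* if there are $\alpha_0,c>0$ such that it has probability at least $1-e^{-cN}$ for large $N$ and $L\le\alpha_0N$.

We use two published results. A uniformly permuted vector with bounded entries has the convex concentration property, with a constant depending only on the bound [17,18]. Combined with the Hanson–Wright inequality of [18, Theorem 2.3], this gives the following. If $v$ is such a vector, with sum zero and entries in $[-4,4]$, then for every nonzero matrix $R$,

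$$\mathbb E\exp\big(c_0\,|v^{\mathsf T}Rv-\mathbb E\,v^{\mathsf T}Rv|/\|R\|_{\rm HS}\big)\le2, \tag{S8}$$

where $c_0>0$ is absolute.

**Lemma 7.** *Fix $\varepsilon>0$.*

*(i) Given $n$, $M$ and a Lipschitz function $\Gamma:\mathbb R^2\to\mathbb R$, it is overwhelming that*

$$\Big|\frac1N\sum_i\Gamma(Z_i,Z_i')-\mathbb E\,\Gamma(Z,Z')\Big|\le\varepsilon$$

*for all $Z,Z'\in\mathcal H_{L,n}$ of norm at most $M$.*

*(ii) For each sufficiently large $n$, it is overwhelming that $\frac1N\sum_i|h_i(\sigma)-(\mathbf KX_\sigma)_i|\le\varepsilon$ for all $\sigma$.*

*Proof.* (i) Fix $Z,Z'$, with profiles $z^\ell,z'^\ell$. The positions of a given neuron are independent and uniform on the grid. Rounding uniform points of $\mathbb T$ to the grid changes $Z$ by a sum of independent centered terms, of total norm at most $C_nN^{-1/D}\|Z\|$. So the empirical average has mean $\mathbb E\Gamma+o(1)$, uniformly in $L$.

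A transposition in map $\ell$ changes $\sum_i\Gamma(Z_i,Z'_i)$ by at most $C(\|z^\ell\|+\|z'^\ell\|)$, with $C$ depending on $n$ and $\Gamma$. Reveal the permutations one entry at a time, as in [19]. The squared bounds on the martingale increments sum to $O(N)$, uniformly in $L$. Azuma's inequality bounds the probability of a deviation $\varepsilon/2$ by $2e^{-cN}$, with $c$ independent of $L$.

Apply this to $\Gamma(z,z')=|z|$ on a $\frac12$-net of the unit sphere. The net has $e^{O(L)}$ points, so it is overwhelming that $\frac1N\sum|Z_i|\le4\|Z\|$ for all $Z$. The expression in (i) is then Lipschitz in $(Z,Z')$, and a second net concludes.

(ii) Let $K_n(x)=\sum_{0<\|p\|_\infty\le n}\lambda_pe^{2\pi \mathrm i p\cdot x}$. Up to $\kappa/N$ in each coordinate,

$$h_i(\sigma)-(\mathbf KX_\sigma)_i=\sum_\ell(R^\ell\sigma)_i .$$

Here the $R^\ell$ are independently permuted copies of a symmetric matrix $R$. Its off-diagonal entries are those of $(\mathbf 1_B/w-\bar K-K_n)/N$, where $\bar K$ is the mean of $\mathbf 1_B/w$ over nonzero grid points. Its diagonal entries are $-K_n(0)/N$.

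For large $N$ the rows of $R$ sum to zero. By Riemann sums, $\|R\|_{\rm HS}\le2\varepsilon_n$, where $\varepsilon_n^2=\sum_{\|p\|_\infty>n}\lambda_p^2$ tends to zero.

Fix $v\in\{-2,\dots,2\}^N$. Centering $v$ does not change $v^{\mathsf T}R^\ell v$, and the mean of this variable has modulus at most $8|\operatorname{tr}R|=8|K_n(0)|$. By (S8) and independence,

$$\Big|\sum_\ell v^{\mathsf T}R^\ell v\Big|\le8L|K_n(0)|+6\varepsilon_nN/c_0$$

except with probability $2^Le^{-3N}$. Take a union bound over the $5^N$ vectors $v$. Polarization then bounds $\sum_\ell s^{\mathsf T}R^\ell\sigma$ for all $s\in\{\pm1\}^N$ and $\sigma\in\{0,1\}^N$. Choose $n$ large and then $\alpha_0$ small. ∎

**Proposition 8.** *Fix $T,\varepsilon_0>0$ and a bound on $|\eta|$. For each sufficiently large $n$ there is $c>0$ such that the following is overwhelming, uniformly over signals and preparations $(r,y)$. There is a curve $Y(t)\in\mathcal H_L$, with $Y(0)=X(r,y)$ and $\|Y\|\le1$, such that on $[0,e^{cN}]$,*

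$$\|X_{\sigma(t)}-\Pi_nY\|\le\varepsilon_0,\qquad\Big\|\dot Y+Y-\Pi\, g\Big(\frac{\mathbf KY-\eta}T\Big)\Big\|\le\varepsilon_0\quad\text{a.e.}$$

*Proof.* Let $\varepsilon$ be small, and let $\chi$ clip its argument to $[-1/\varepsilon,1/\varepsilon]$. If $\|Z\|\le1$, then $\mathbb E|Z-\chi(Z)|\le\varepsilon$. By Lemma 7(i), we may assume that all such $Z\in\mathcal H_{L,n}$ satisfy

$$\frac1N\sum|Z_i|\le2,\qquad\frac1N\sum|Z_i-\chi(Z_i)|\le2\varepsilon. \tag{S9}$$

In particular $\|X_\sigma\|\le2$.

Let $p_i=g((h_i(\sigma)-\eta)/T)$. Apply Lemma 7(ii) with tolerance $T\varepsilon^2$. Apply Lemma 7(i) to $\Gamma(z,z')=g((z-\eta)/T)\,\chi(z')$, for $\eta$ in a fine finite net. Together with (S9), these give

$$\Big\|X_p-\Pi_n\, g\Big(\frac{\mathbf KX_\sigma-\eta}T\Big)\Big\|\le C\varepsilon$$

for all $\sigma$ and all allowed $\eta$, with $C$ absolute.

Define

$$\dot m_i=-m_i+p_i(t),\qquad \dot Y=-Y+\Pi\, g\Big(\frac{\mathbf KX_{\sigma(t)}-\eta(t)}T\Big),$$

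where $m_i(0)$ is the probability (3) and $Y(0)=X(r,y)$. Then $0\le m_i\le1$ and $\|Y\|\le1$. Lemma 7(i), for a product of two clipped arguments, gives $\|X_m-\Pi_nY\|\le C\varepsilon$ at time zero. The two linear equations preserve this bound at all times.

Now fix the maps, a time $t$, and $v\in[-1/\varepsilon,1/\varepsilon]^N$. The process

$$s\mapsto e^{s-t}\sum_iv_i(\sigma_i(s)-m_i(s)),\qquad s\le t,$$

is a martingale with jumps at most $1/\varepsilon$ and predictable quadratic variation at most $N/\varepsilon^2$. Its initial value is a sum of independent, bounded, centered variables. By the inequalities of Hoeffding and Freedman [20], its final value exceeds $\varepsilon N$ in modulus with probability at most $4e^{-c_1N}$, where $c_1$ depends only on $\varepsilon$.

Take a union bound over $v_i=\chi(Z_i)$, with $Z$ in an $\varepsilon$-net of the unit ball, and over the multiples $t$ of $\varepsilon^2$ up to $e^{cN}$. For small $c$, it is also overwhelming that at most $2\varepsilon^2N$ updates occur between any two consecutive such times. With (S9), we obtain $\|X_\sigma-X_m\|\le C\varepsilon$ throughout $[0,e^{cN}]$.

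This proves the first bound. The second follows from

$$\|\mathbf KX_\sigma-\mathbf KY\|\le C(1+\kappa)\varepsilon+\sup_{\|p\|_\infty>n}|\lambda_p| . \qquad ∎$$

### F. Proofs of the theorems

*From schedules to signals.* Given a schedule, put

$$G_t^T(s)=\int g\big((s-\eta)/T\big)\,dG_t(\eta).$$

Then $\|G_t^T-G_t\|_\infty\le CT$. The corresponding solutions of (4) are therefore arbitrarily close when $T<T_0$, for $T_0$ small.

Fix such a $T$. Divide time into short intervals, and on each let $\eta$ sweep the quantiles of $G_t$ at uniform speed, with $t$ frozen at the left endpoint. The average of $g((s-\eta)/T)$ over the interval is $G_t^T(s)$, for every $s$. The nonlinear term in (4) is bounded and Lipschitz, so the solutions converge to those for $G^T_t$ as the intervals shrink. A modification that is small in $L^1$ makes $\eta$ smooth and zero near both ends.

These estimates are uniform in $L$ and over states of norm at most one. Proposition 8 and Gronwall's inequality now give the following principle.

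> **(\*)** Fix finitely many schedules of length $P$, a tolerance, and a lower bound on $n$. There is $T_0$ such that, for each $T<T_0$, there are corresponding signals for which the following is overwhelming. During each of the first $e^{cN}$ cycles, $Y$ is within the tolerance of the solution of (4) for the current schedule, restarted from $Y$ at the beginning of that cycle. Also $X_\sigma$ is within the tolerance of $\Pi_nY$.

*Proof of Theorem 1.* By Lusin's theorem, $F$ is continuous on a compact subset of $\Delta$ of nearly full measure. Choose $\omega$ large, and shrink this subset to a compact $\Delta'$, still of nearly full measure, on which Lemma 5 applies. By uniform continuity, $\|F(r)-F(r')\|_\infty\le\delta/2$ whenever $r,r'\in\Delta'$ and $[r]=[r']$.

For each of the finitely many points $[r]$, choose a representative $r'\in\Delta'$. Proposition 4 gives one schedule that sends each $X([r])$ arbitrarily close to $X(F(r'))$. Precede it by the schedule of Lemma 1(ii), with $H=\cos\omega z$, $\tau$ large and then $\varepsilon$ small.

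The combined schedule sends $X(r)$ arbitrarily close to $X(F(r'))$, uniformly on $\Delta'$. Translation invariance covers all $y$, and the other $L-k$ profiles remain zero under (4). Apply (\*) to one cycle. ∎

*Proof of Theorem 2.* First take $L=k$. Choose disjoint compact sets, nearly filling $\Delta$, on each of which $q_0$ is constant. Take $\omega$ large enough that points of different sets are rounded to different points.

Choose distinct codewords $r(q)\in\mathcal G$, $q\in Q$. Remove the points rounded to a codeword, which have measure $O(\omega^{-k})$. We obtain a compact $\Delta'$ of the required measure on which Lemma 5 applies.

Let $\mathcal G'$ consist of the codewords and the points $[r]$, $r\in\Delta'$. Each $e\in\mathcal G'$ has a well-defined label $q(e)$, namely $q$ if $e=r(q)$ and $q_0(r)$ if $e=[r]$.

Let $\mathcal T_q=\{X(r(q),y):y\in\mathbb T^k\}$. Choose $\delta_0$ so small that three conditions hold for every state within $\delta_0$ of some $X(r(q),y)$:

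- Lemma 1(ii) applies, and its first harmonics are attracted to $\mathcal T_q$;
- $V$ is bounded below by a positive constant;
- the phases of its first harmonics define positions within $\delta$ of $y$.

Fix $F\in\mathcal F$ and a small $\delta'>0$. We join three schedules, each acting on all $e\in\mathcal G'$ at once.

1. Proposition 4 sends the states $X(e)$ near the starting states of Lemma 6. Each is relabeled so that its strongest map is $o(F(q(e)))$.
2. Lemma 6 forms the bumps, to accuracy $\delta'$.
3. Lemma 1(i) and Proposition 4 send the resulting states near $X(r(F(q(e))))$.

Choose the third schedule before the first, and make the first sufficiently accurate. Lengthen the first and third parts so that their durations are the same for all $F$.

By continuity and translation invariance, there is $\delta_1>0$ with the following property. Any state within $\delta_1$ of $X(e,y')$ forms the correct bump, at the position given by $y'$, to accuracy $2\delta'$. It then ends within $\delta_0/4$ of $X(r(F(q(e))),y')$.

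Precede all these schedules by a common rounding stage, given by Lemma 1(ii) with $H=\cos\omega z$. For $\tau$ large and then $\varepsilon$ small, it brings $X(r,y)$ within $\delta_1$ of $X([r],y)$ for every $r\in\Delta'$. It also brings any state within $\delta_0$ of $X(r(q),y)$ within $\delta_1$ of some $X(r(q),y')$, with $|y'-y|\le\delta$.

For states of the second kind, the rounding stage satisfies

$$\int\big(\lambda\,\mathbb EG_t'-1\big)\,dt=\varepsilon\int\mathbb EH''(z)\,dt\ \xrightarrow[\varepsilon\to0]{}\ -\omega^2\int_0^\tau V\,d\tau'\le-c\tau,$$

because $V$ increases along (S2). The contribution of the remaining stages is bounded independently of $\tau$. We may therefore require that this integral, over a whole cycle, be at most $-1$. This fixes $P$ and $t_*$.

Now let $L$ be arbitrary, and let $W$ collect the profiles with $\ell>k$. By (S1),

$$\frac d{dt}\|W\|\le\big(\lambda\gamma_t-1+C\|W\|\big)\|W\| .$$

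So there is $\delta_2>0$, independent of $L$, such that one cycle with schedule $F$ sends

$$\{\operatorname{dist}(X',\mathcal T_q)\le\delta_0,\ \|W\|\le\delta_2\}\quad\text{into}\quad\{\operatorname{dist}(X',\mathcal T_{F(q)})\le\delta_0/2,\ \|W\|\le\delta_2/2\}.$$

More precisely, $X'$ ends within $\delta_0/2$ of $X(r(F(q)),y')$, and the bump is formed to accuracy $3\delta'$. The first cycle, which starts with $W=0$, has the same conclusion with $q=q_0(r)$.

Apply (\*) with a tolerance below $\min(\delta_0/2,\delta_2/2,\delta')$. By induction, $Y$ follows the states $q_n$ for exponentially many cycles, and the positions change by at most $\delta$ per cycle. In each bump window, $Y$ is within $4\delta'$ of $I=\mathbf 1_{\mathcal D}(x^\ell-y_\ell(n))$.

It remains to count the neurons that disagree with $I$. Their fraction is

$$\frac1N\sum_iI_i+\frac1N\sum_i\sigma_i(1-2I_i).$$

Approximate $1-2I$ within $\delta'$ in $L^2$ by a trigonometric polynomial, and take the frequency cutoff in (\*) larger than its degree. The Riemann sums converge uniformly in the position of the bump. The fraction is therefore

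$$|\mathcal D|+\langle I,1-2I\rangle+O(\delta')+o(1)=O(\delta')+o(1).$$

This is below $\delta$ when $\delta'$ is small and $N$ is large. ∎

---

## References

[1] K. Jezek, E. J. Henriksen, A. Treves, E. I. Moser and M.-B. Moser, Nature **478**, 246 (2011).

[2] A. Samsonovich and B. L. McNaughton, J. Neurosci. **17**, 5900 (1997).

[3] F. P. Battaglia and A. Treves, Phys. Rev. E **58**, 7738 (1998).

[4] R. Monasson and S. Rosay, Phys. Rev. E **87**, 062813 (2013).

[5] R. Monasson and S. Rosay, Phys. Rev. Lett. **115**, 098101 (2015); arXiv:1507.05725.

[6] H. Sompolinsky and I. Kanter, Phys. Rev. Lett. **57**, 2861 (1986).

[7] S. Mark, S. Romani, K. Jezek and M. Tsodyks, Hippocampus **27**, 959 (2017).

[8] S. Betteti, G. Baggio and S. Zampieri, arXiv:2603.03201.

[9] C. Tamekue and S. Ching, arXiv:2510.22022.

[10] F. Stella and A. Treves, Neural Plasticity **2011**, 683961 (2011).

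[11] A. Korcsak-Gorzo *et al.*, arXiv:2006.11099.

[12] S. Recanatesi, M. Katkov, S. Romani and M. Tsodyks, Front. Comput. Neurosci. **9**, 149 (2015).

[13] G. Zames and N. A. Shneydor, IEEE Trans. Automat. Control **21**, 660 (1976).

[14] C. L. Siegel, *Über einige Anwendungen diophantischer Approximationen*, Abh. Preuss. Akad. Wiss., Phys.-Math. Kl., No. 1 (1929), Part I. See also E. R. Kolchin, Amer. J. Math. **90**, 1151 (1968), and A. B. Shidlovskii, *Transcendental Numbers* (de Gruyter, 1989), Ch. 9.

[15] A. Agrachev and A. Sarychev, SIAM J. Control Optim. **58**, 1579 (2020).

[16] D. Ruiz-Balet and E. Zuazua, SIAM Rev. **65**, 735 (2023).

[17] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995).

[18] R. Adamczak, Electron. Commun. Probab. **20**, no. 72 (2015). Theorem numbering follows arXiv:1409.8457.

[19] B. Maurey, C. R. Acad. Sci. Paris Sér. A **288**, 679 (1979).

[20] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963); D. A. Freedman, Ann. Probab. **3**, 100 (1975). For continuous time, see S. van de Geer, Ann. Statist. **23**, 1779 (1995).
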